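\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{\bf How Much Message Loss Can the\\ Coalition Proposal Algorithm Tolerate?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Coalition Proposal algorithm of Hamed and Shamma reaches a core solution of a transferable utility game whenever one exists on its payoff grid. It requires that players be notified when their coalition is dissolved, and in simulations it appeared to withstand the loss of a small percentage of these notices. We determine its worst-case tolerance when aspirations start at the singleton values, normalized to zero, and each notice is lost independently with probability $q$ and is not repeated. Consider games with $n$ players, a core solution on the grid, and a maximum welfare of at most $\kappa$ grid steps. The algorithm reaches a core solution with probability at least $1-q2^{9n\kappa}$. We show that the order of this exponent cannot be improved, even if only a fraction $\varepsilon$ of the maximum welfare is required. For some $c>0$ depending on $\varepsilon$, every large $n$ divisible by $16$, and every $\kappa\ge n^4/c$, there is a symmetric superadditive game in which every $q$ between $2^{-cn\kappa}$ and $1/2$ makes the algorithm stop below that fraction with high probability. In the same range of $n$ and $\kappa$, the worst-case expected convergence time without losses is $2^{\Theta(n\kappa)}$. We also give a refresh rule that restores convergence for every $q<1$, and we illustrate the welfare loss on a task allocation instance with two agents.
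\end{abstract}

\section{INTRODUCTION}

Distributed learning dynamics let self-interested agents form coalitions and divide the proceeds without a mediator. Removing the mediator removes a single point of failure, but it leaves each agent to keep its own record of the agreements it has made. These records are updated by messages, and messages can be lost. A designer therefore needs to know how reliable the channel must be for the guarantees of the dynamics to survive.

The authors in \cite{HS} introduce the Coalition Proposal algorithm for transferable utility (TU) games. A player raises its aspiration by one grid step after a successful proposal. It lowers its aspiration after a failed proposal if it believes that it has no coalition. They prove convergence to a core solution with probability one whenever such a solution exists on the grid, without a bound on the time required. They also simulate the loss of the messages that announce dissolutions. Although they note that losses affect the convergence guarantee, they observe that the total aspiration still reaches the optimal welfare value under small loss rates.

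Related convergence results hold for best reply dynamics with experimentation \cite{AS}, blind matching \cite{BLMA}, aspiration adaptation in superadditive games \cite{Nax}, and $B$-matchings \cite{HSB}. Convergence times have been studied for assignment games. Polynomial convergence under fluctuating market conditions is proved in \cite{Pra}. The authors in \cite{LP} show that memoryless dynamics can need time exponential in the number of players. On communication failures, the closest work we know is \cite{BBM}. There, one player of a potential game permanently loses sight of another player's action, and arbitrarily poor outcomes can become stable. The failures in the present paper are isolated random events, and the question is how rare they must be.

We answer this question up to a constant factor in the exponent, for runs that start at the singleton values and in which a lost notice is not repeated. Let $n$ be the number of players and let $\kappa$ bound the maximum welfare, measured in grid steps. Fix any positive fraction of the maximum welfare as a target. For large $n$ divisible by $16$ and $\kappa$ at least a constant times $n^4$, the loss rate up to which the target is met in all games with a core solution on the grid is
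\[
2^{-\Theta(n\kappa)}.
\]
The sufficient rate comes from estimating the probability of the steering sequences in \cite{HS}. Our main result is the matching lower bound. It uses a symmetric superadditive game with only two nonzero coalition values, and it covers all loss rates from the threshold up to $1/2$. In the same game, the lossless algorithm needs expected time $2^{\Omega(n\kappa)}$. Thus the steering argument already gives the right order for the exponent of the convergence time. The bound in \cite{LP} covers a whole class of dynamics and concerns the population size. Ours concerns one algorithm and is tight in the population size and the grid jointly.

The failure arises as follows. A player who misses a notice stops lowering its aspiration. This is usually harmless, because the player soon joins another coalition. If its aspiration is high enough, however, no coalition can afford it, and the error is never corrected. We show that such errors are exponentially rare and that reaching the core is much rarer still. The main difficulty is to prove the second statement while the harmless errors keep occurring.

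Section II recalls the TU setup, and Section III defines the algorithm with dropped notices. Section IV proves the two bounds and describes a repair. Section V gives a small task allocation example, and Section VI concludes.

\section{TRANSFERABLE UTILITY GAMES}

We use the solution concept of \cite{HS}. For a vector $\mathbf{x}$ and a set $S$, we write $x(S)=\sum_{i\in S}x_i$.

\begin{definition}
A \textbf{TU game} $(N,v)$ has players $N=\{1,\dots,n\}$ and a function $v:2^N\to\mathbb{R}$ with $v(\emptyset)=0$. Its \textbf{maximum welfare} $K_v$ is the largest value of $\sum_{S\in\rho}v(S)$ over the partitions $\rho$ of $N$.
\end{definition}

\begin{definition}
A \textbf{core solution} is a vector $\mathbf{x}\in\mathbb{R}^n$ together with a partition $\rho$ of $N$ such that $x(S)\ge v(S)$ for all $S\subseteq N$, with equality for $S\in\rho$.
\end{definition}

Summing these conditions over partitions gives $x(N)=\sum_{S\in\rho}v(S)=K_v$ for every core solution.

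Throughout, games are normalized so that $v(\{i\})=0$ for all $i$, and we exclude the trivial case $K_v=0$. All coalition values are multiples of a grid width $\delta>0$. The convergence theorem of \cite{HS} holds under the following assumption.

\begin{assumption}\label{asm}
The game has a core solution whose payoffs are multiples of $\delta$.
\end{assumption}

\section{COALITION PROPOSAL ALGORITHM WITH DROPPED NOTICES}

Player $i$ keeps an aspiration $a_i$ and a record $C_i$ of its coalition. Initially $a_i=0$, $C_i=\emptyset$, and no coalition is formed. A set $J$ is \textbf{blocking} if $a(J)<v(J)$. Given a loss rate $q\in[0,1]$, each iteration runs as follows.

\begin{enumerate}
\item A uniformly random player $i$ proposes a uniformly random set $J$ containing $i$.
\item If $J$ is blocking, the proposal \textbf{succeeds}. Player $i$ raises $a_i$ by $\delta$, every formed coalition that meets $J$ is dissolved, and $J$ is formed and recorded by its members. Each player $k\notin J$ of a dissolved coalition is sent one \textbf{notice}. The notice is lost with probability $q$, independently of everything else. If it arrives, $k$ sets $C_k=\emptyset$.
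\item If $J$ is not blocking and $C_i=\emptyset$, player $i$ replaces $a_i$ by $\max(0,a_i-\delta)$, and sets $C_i=\{i\}$ if the result is zero. We call a strict decrease a \textbf{concession}.
\end{enumerate}

For $q=0$ this is Algorithm 1 of \cite{HS}. The losses simulated in \cite{HS} also concern dissolution messages, but they are described informally. Our formalization assumes that a lost notice is not repeated and that an outdated record triggers no further messages.

\begin{definition}
A player is \textbf{banded} if it belongs to a formed coalition. It is \textbf{stranded} if its last notice was lost and it has joined no coalition since. Otherwise it is \textbf{free}. A state is \textbf{calm} if all free players have aspiration zero. It is \textbf{terminal} if it is calm and no set is blocking. The \textbf{welfare} of a state is the total value of its formed coalitions.
\end{definition}

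Only free players concede. Hence $a(S)\le v(S)$ for every formed coalition $S$. Also $0\le a_i\le K_v$, because no coalition is worth more than $K_v$, so the state space is finite. Aspirations and formed coalitions never change in a terminal state.

We call a state a core solution if its aspirations and formed coalitions, completed by singletons, are one. Every core solution is terminal, and every terminal state without stranded players is a core solution.

\begin{proposition}\label{prop:term}
If $q>0$, the algorithm reaches a terminal state with probability one. Every terminal state satisfies $a(N)\ge K_v$.
\end{proposition}

\begin{proof}
From any state, let the free players propose their singletons until the state is calm. Then let blocking sets be proposed for as long as any exist, with all notices lost. The state stays calm and $a(N)$ increases each time, so this sequence ends in a terminal state. It has positive probability and the state space is finite, which proves the first claim. For the second, sum $a(S)\ge v(S)$ over an optimal partition.
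\end{proof}

The simulations in \cite{HS} measure performance by the total aspiration. Proposition~\ref{prop:term} says that, under losses, this quantity ends at or above $K_v$ however few coalitions are actually formed. We therefore study the welfare itself.

\section{ANALYSIS OF THE ALGORITHM}

\subsection{Loss Rate Cases}

We distinguish loss rates below and above the threshold. Let $\tau$ be the number of iterations needed to reach a core solution when $q=0$.

\begin{thm}\label{thm:upper}
Let $(N,v)$ satisfy Assumption~\ref{asm}, and let $\kappa=K_v/\delta$. Then $\E\tau\le 2^{9n\kappa}/n$. For every $q$, the algorithm reaches a core solution with probability at least $1-q2^{9n\kappa}$.
\end{thm}

\begin{definition}
For an integer $K\ge2$ and $n$ divisible by $16$, the \textbf{quorum game} is
\[
v(S)=\begin{cases}K,& S=N,\\ 1,& 3n/4\le |S|<n,\\ 0,& |S|<3n/4.\end{cases}
\]
\end{definition}

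This game is symmetric and superadditive, and $K_v=K$. Equal division in the grand coalition is a core solution. Hence Assumption~\ref{asm} holds when $1/\delta$ is a multiple of $n$.

\begin{thm}\label{thm:lower}
For every integer $K\ge2$ there are $c>0$ and $n_0$ with the following property. Consider the quorum game with $n\ge n_0$, and let $1/\delta\ge n^4$ be a multiple of $n$.
\begin{enumerate}
\item[(a)] If $2^{-cn/\delta}\le q\le 1/2$, then with probability at least $1-n^{-1/\delta}$ the algorithm stops in a terminal state of welfare $K_v/K$.
\item[(b)] If $q=0$, then $\E\tau\ge 2^{cn/\delta}$.
\end{enumerate}
\end{thm}

To compare the two theorems, consider all $n$-player games that satisfy Assumption~\ref{asm} and have $K_v/\delta\le\kappa$. Let $q^*(n,\kappa,\varepsilon)$ be the supremum of the rates $q_0$ such that, in each of these games and for each $q\le q_0$, the terminal welfare is at least $\varepsilon K_v$ with probability at least $1/2$.

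\begin{corollary}\label{cor}
For every $\varepsilon\in(0,1]$ there is $c_\varepsilon>0$ such that, for all sufficiently large $n$ divisible by $16$ and all $\kappa\ge n^4/c_\varepsilon$,
\[
2^{-9n\kappa-1}\le q^*(n,\kappa,\varepsilon)\le 2^{-c_\varepsilon n\kappa}.
\]
In this range, the largest value of $\E\tau$ over the same games is $2^{\Theta(n\kappa)}$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} gives the first inequality and the upper bound on $\E\tau$. For the other directions, take $K=\lfloor1/\varepsilon\rfloor+1$ and let $1/\delta$ be the largest multiple of $n$ with $K/\delta\le\kappa$. If $\kappa\ge Kn^4$, then $1/\delta\ge\max(n^4,\kappa/(2K))$, and Theorem~\ref{thm:lower} applies.
\end{proof}

Sending $r$ independent copies of each notice replaces $q$ by $q^r$. Thus, for a fixed $q\in(0,1/2]$ and in the range of Corollary~\ref{cor}, a remedy based only on repetition needs $\Theta(n\kappa)$ copies of each notice.

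The next subsection proves Theorem~\ref{thm:upper}, and the following three prove Theorem~\ref{thm:lower}. In all remaining proofs, values and aspirations are measured in units of $\delta$, so they are integers. We do not optimize constants, and the resulting $n_0$ is large.

\subsection{The Probability of Steering}

The steering sequences below are those of \cite{HS}. We add an estimate of their probability.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $q=0$, fix an integer core solution $(\mathbf{x},\rho)$, and start from any state without stranded players. Each proposal has probability $p=1/(n2^{n-1})$. Put
\[
\Delta^-=\sum_i\max(x_i-a_i,0)\le\kappa,\qquad \Delta^+=\sum_i\max(a_i-x_i,0)\le n\kappa .
\]

\textbf{First stage.} Suppose some $S$ is blocking. Then $a(S)<x(S)$, so $a_i<x_i$ for some $i\in S$. With probability $p$, player $i$ proposes $S$. This lowers $\Delta^-$ by one and leaves $\Delta^+$ unchanged.

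Suppose instead that no set is blocking and $a(N)>\kappa$. Every formed coalition has $a(S)\le v(S)\le x(S)$, so some free player has $a_i>x_i$. The banded players together contribute at most $\kappa$ to $\Delta^+$, and each free player contributes at most $\kappa$. With $j=\lceil\Delta^+/\kappa\rceil$, there are therefore at least $\max(1,j-1)\ge j/2$ free players with $a_i>x_i$. With probability at least $j/(2n)$ one of them is activated and concedes. This lowers $\Delta^+$ by one and leaves $\Delta^-$ unchanged.

If neither case applies, no set is blocking and $a(N)=\kappa$. By induction on $\Delta^-+\Delta^+$, such a state is reached within $(n+1)\kappa$ iterations with probability at least
\[
p^{\kappa}\prod_{t=1}^{n\kappa}\frac{\lceil t/\kappa\rceil}{2n}
=p^\kappa\Big(\frac{n!}{(2n)^n}\Big)^{\kappa}\ge p^\kappa(2e)^{-n\kappa}.
\]

\textbf{Second stage.} Now $a(S)=v(S)$ for all $S\in\rho$. While some free player has positive aspiration, let it propose its block of $\rho$ twice. It first concedes and then succeeds. This restores $\mathbf{a}$ and forms the block, which stays formed for the rest of the stage. At most $\kappa$ blocks have positive value, so at most $2\kappa$ proposals lead to a core solution.

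Repeating the attempt every $(n+3)\kappa$ iterations gives
\[
n\,\E\tau\le n(n+3)\kappa\,p^{-3\kappa}(2e)^{n\kappa}\le 2^{9n\kappa}.
\]
Here we used $1/p\le4^{n-1}$, $2e\le2^{5/2}$, $\kappa\le2^\kappa$ and $n(n+3)\le 2^{5+n/2}$.

Finally, run the lossy and lossless algorithms with the same proposals. They agree until a notice is lost. The lossless run sends at most $n\tau$ notices, so they ever disagree with probability at most $qn\,\E\tau$.
\end{proof}

\subsection{States and Moves of the Quorum Game}

Let $M=1/\delta$ and $d=3n/4$. A \textbf{team} is a proper subset of $N$ with at least $d$ members. In grid units, a team is worth $M$ and $N$ is worth $KM$. We assume $q\le1/2$ and take $n$ sufficiently large in terms of $K$ alone.

A \textbf{move} is an iteration that is a success or a concession. Other iterations change no aspiration, formed coalition, or status, so we count time in moves. Any two blocking sets intersect. Hence, after the first move, exactly one coalition is formed, and its proposer is banded with positive aspiration. We consider only states reachable after the first move.

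Order the players by increasing aspiration, breaking ties by index. Let $L$ be the first $7n/8$ players and $U$ the last $3n/16$. Let $G$ be the total aspiration of the stranded players, and put
\[
K'=32+8K^2,\qquad \gamma=\frac1{8(K+K')},\qquad \varphi=a(L)+\gamma\,a(N).
\]

\begin{definition}
A state is
\begin{itemize}
\item \textbf{basic} if $a(N)=1$;
\item \textbf{low} if $a(L)<M/2$;
\item \textbf{regular} if $\varphi<M/2$ and $G\le K'M$;
\item \textbf{locked} if the stranded players with $a_i\ge M$ have total aspiration at least $KM-1$.
\end{itemize}
\end{definition}

The first move leads to a basic state. Basic states are regular, and regular states are low. A core solution is not low, since $L$ is a team.

\begin{proposition}\label{prop:locked}
No core solution can be reached from a locked state.
\end{proposition}

\begin{proof}
Consider the stranded players with $a_i\ge M$. No team containing one of them is blocking. Together with the last proposer they demand at least $KM$, so $N$ is not blocking either. Thus they stay stranded with unchanged aspirations, and the next state is locked. In a core solution, every player with positive aspiration is banded.
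\end{proof}

We next describe a single move. Put $s=4ne^{-n/8}$.

\begin{proposition}\label{prop:busy}
In a state that is not calm, the next move is a success with probability at most $s$. Each free player with positive aspiration concedes in the next move with probability at least $1/(2n)$.
\end{proposition}

\begin{proof}
By Hoeffding's inequality, at most $2^ne^{-n/8}$ sets have $d$ or more members. Hence any player's proposal succeeds with probability at most $2e^{-n/8}\le1/2$. In one iteration, a given free player with positive aspiration therefore concedes with probability at least $1/(2n)$. Now condition on the iteration being a move, an event of probability between $1/(2n)$ and $1$.
\end{proof}

Given that the next move is a success, its coalition $J$ is drawn from the blocking sets with probability proportional to $|J|$, and its proposer is uniform in $J$. We write $\Prob_J$ and $\E_J$ for this law. In a low state, all $d$-subsets of $L$ are blocking. Their number is $D=\binom{7n/8}{n/8}\ge7^{n/8}$. Thus, in a low state, every family $\mathcal{F}$ of sets satisfies
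\begin{equation}\label{eq:count}
\Prob_J(J\in\mathcal{F})\le\frac{4|\mathcal{F}|}{3D}.
\end{equation}

\begin{proposition}\label{prop:swap}
In a low state, for every $A\subseteq U$ and $y\in[0,1]$,
\[
\E_J(1-y)^{|A\setminus J|}\le(1-y/20)^{|A|}.
\]
\end{proposition}

Proposition~\ref{prop:swap} says that the most demanding players are often left out of the next coalition, whatever their exact aspirations are.

\begin{proof}
Let $f(A)$ be the sum of $|J|$ over the blocking teams $J\supseteq A$, and fix $i\in A$. We map each such $J$ to blocking teams that contain $A\setminus\{i\}$ and omit $i$.

If $|J|>d$, delete $i$. This map is injective and reduces the size by a factor of at most $2$. If $|J|=d$, then $J$ omits at least $n/4-3n/16=n/16$ players outside $U$. Each has aspiration at most $a_i$, so it can replace $i$. Each resulting team arises in at most $d=12\cdot n/16$ ways. Therefore
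\[
f(A)\le(2+12)\big(f(A\setminus\{i\})-f(A)\big),
\]
and induction gives $f(A)\le(14/15)^{|A|}f(\emptyset)$.

By \eqref{eq:count}, $\Prob_J(J=N)\le\frac43 7^{-n/8}\le\frac1{60}(19/20)^n$. For $1\le j\le n$ this is at most $(19/20)^j-(14/15)^j$. Hence $\Prob_J(A\subseteq J)\le(19/20)^{|A|}$ for all $A\subseteq U$. To finish, expand
\[
(1-y)^{|A\setminus J|}=\prod_{i\in A}\big(1-y+y\mathbf{1}_{i\in J}\big)
\]
and take expectations term by term.
\end{proof}

\subsection{The Locking and Resetting Sequences}

We exhibit two sequences of moves. The first locks the state, and the second returns it to a basic state.

\begin{proposition}\label{prop:lock}
From any basic state, the process reaches a locked state before returning to a basic state with probability at least $q^K(2n)^{-KM}$.
\end{proposition}

\begin{proof}
Let $i_1$ be the player with aspiration one, and choose further distinct players $i_2,\dots,i_{K+1}$. We prescribe $KM$ moves, each of which forms a team. Player $i_1$ proposes the first $M-1$ teams. Then $i_2,\dots,i_K$ propose $M$ teams each, in turn, and $i_{K+1}$ proposes the last one. The first team of $i_{j+1}$ must omit $i_j$, whose aspiration is $M$. We require that the notice to $i_j$ be lost, for $j=1,\dots,K$.

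Before each of these moves the state is calm and $a(L)=0$. The blocking teams are exactly the teams that avoid the players with aspiration $M$. This family is symmetric in the remaining players, and $\Prob_J(J=N)\le1/2$ by \eqref{eq:count}. So each move is as prescribed with probability at least $1/(2n)$. The required losses have probability $q^K$. The total aspiration increases throughout, and the final state is locked.
\end{proof}

Start from a basic state, and let $\sigma\ge1$ be the first move after which the state is basic, locked, or not regular. We call these $\sigma$ moves an \textbf{excursion}. The excursion \textbf{escapes} if its last state is not regular. Put $m=M/n\ge n^3$ and $T=2^{4m}$.

\begin{proposition}\label{prop:reset}
From any basic state, $\Prob(\sigma>T)\le e^{-nM}$.
\end{proposition}

\begin{proof}
Consider any low state that is not locked, and keep its set $L$ fixed. We prescribe a sequence of successes with all notices delivered. At the start and after each success, we require concessions until the state is calm. Thus every abandoned player drops to zero, and the order of the concessions is irrelevant. A \emph{clearing step} is the formation of a team of $d$ members of $L$ with aspiration zero.

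\textbf{First stage.} Split $L$ into sets $L_1,\dots,L_7$ of size $n/8$. Form $L$, and then $L\setminus L_1$. Next form $L\setminus L_2,\dots,L\setminus L_7$, all proposed by one fixed member of $L_1$. These teams are blocking because $a(L)$ stays below $M/2+8$. Only that proposer now has positive aspiration in $L$. Perform a clearing step. Afterwards no member of $L$ is stranded, and the players who are not stranded have total aspiration one.

\textbf{Second stage.} For each stranded player $i$ with $0<a_i<M$, form a team of $i$ and $d-1$ members of $L$ with aspiration zero, and then perform a clearing step. This brings $a_i$ to zero and again leaves a total of one among the players who are not stranded.

\textbf{Third stage.} The remaining stranded players with positive aspiration have $a_i\ge M$ and have been stranded from the start. Their total is at most $KM-2$, so $N$ is blocking. Form $N$ and perform a clearing step. The state is now basic.

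The sequence has at most $11+n/4\le n$ successes. Each of them, with its deliveries, has probability at least $2^{-n}/(n2^{n-1})\ge2^{-3n}$. There are at most $nKM+n$ concessions, hence at most $\ell=2nKM$ moves. By Proposition~\ref{prop:busy}, the sequence has probability at least
\[
2^{-3n^2}(1-s)^{\ell}\ge2^{-3n^2-2s\ell}\ge2^{-2m}.
\]
Before time $\sigma$ the state is low and not locked, so this attempt can be repeated every $\ell$ moves. Since $\ell\le2^m$ and $nM\le 2^m$,
\[
\Prob(\sigma>T)\le(1-2^{-2m})^{2^{3m}}\le e^{-2^m}\le e^{-nM}.\qedhere
\]
\end{proof}

\subsection{The Probability of Escape}

An excursion can escape through $G$ or through $\varphi$. We bound both probabilities by exponential drift arguments, a standard method \cite{Haj}. A success always raises the total aspiration, so the drift has to come from the changes of status that it causes. We record these changes by the weights
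\[
w_i=\begin{cases}19/20,& i\text{ free},\\ 1,& i\text{ banded},\\ g,& i\text{ stranded},\end{cases}
\qquad\text{where } g\ge\frac{41}{40}\ \text{ and }\ q(g-1)\le\frac1{80}.
\]

Suppose that $J$ forms. The weight of a stranded player in $J$ is multiplied by $1/g\le79/80$. The weight of a banded player outside $J$ is multiplied by an independent factor of mean
\[
1+q(g-1)-\frac{1-q}{20}\le\frac{79}{80}.
\]
The weight of a free player grows by a factor of at most $20/19\le e^{1/16}$. All other weights are unchanged. For $A\subseteq N$, let $X_A$ count the members of $A$ that are stranded and in $J$, or banded and outside $J$. Using primes for values after the move, we obtain
\begin{equation}\label{eq:weights}
\E\Big[\prod_{i\in A}\frac{w_i'}{w_i}\ \Big|\ J\text{ and its proposer}\Big]\le
\begin{cases}(79/80)^{X_A},& \text{if $A$ has no free member},\\ e^{n/16},&\text{in any case}.\end{cases}
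\end{equation}

\begin{proposition}\label{prop:mass}
From any basic state,
\[
\Prob(\sigma\le T,\ G_\sigma>K'M)\le e\,(80q)^K n^{-2K^2M}.
\]
\end{proposition}

The factor $q^K$ matches the one in Proposition~\ref{prop:lock}. It allows us to compare the two probabilities over the whole range of $q$.

\begin{proof}
The claim is trivial for $q=0$. Otherwise take $g=1+1/(80q)$, $\lambda=\sqrt n$ and $H=8M/n$. Let $Z=\{i:a_i\ge H\}$. In a low state, fewer than $n/16$ members of $L$ belong to $Z$. Hence $|Z|<3n/16$ and $Z\subseteq U$. Define
\[
F_A=\prod_{i\in A}\lambda^{a_i-2H}w_i,\qquad
F=\sum_{A\subseteq Z}F_A=\prod_{i\in Z}\big(1+\lambda^{a_i-2H}w_i\big).
\]
We claim that $\E F_A'\le F_A$ in a low state, for each fixed $A\subseteq Z$.

First suppose that $A$ has a free member. Its concession divides $F_A$ by $\lambda\ge2$, and no concession increases $F_A$. By Proposition~\ref{prop:busy} and \eqref{eq:weights},
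\[
\E F_A'/F_A\le1-\frac1{4n}+s\lambda e^{n/16}\le1.
\]

Now suppose that $A$ consists of a stranded part $A_1$ and a banded part $A_2$. Concessions leave $F_A$ unchanged. If $J$ forms, the proposer's raise contributes a factor of mean
\[
1+(\lambda-1)|A\cap J|/|J|\le(1+\lambda/d)^{|A\cap J|}.
\]
We have $\lambda/d\le1/1600$. By \eqref{eq:weights} and Proposition~\ref{prop:swap}, the mean of $F_A'/F_A$ given a success is at most
\[
\E_J\Big[\Big(\tfrac{79}{80}\big(1+\tfrac\lambda d\big)\Big)^{|A_1\cap J|}
\big(1+\tfrac\lambda d\big)^{|A_2|}\big(\tfrac{79}{80}\big)^{|A_2\setminus J|}\Big]
\le\Big(\big(1+\tfrac\lambda d\big)\big(1-\tfrac1{1600}\big)\Big)^{|A_2|}\le1 .
\]
This proves the claim.

A player who leaves $Z$ removes a factor larger than one from $F$. At most one player enters $Z$ in a move, and it is then banded with aspiration $H$. Hence $\E F'\le(1+\lambda^{-H})F$ in every low state. In a basic state $F=1$, and $\lambda^H\ge T$. Therefore $\E F_{\min(\sigma,T)}\le e$.

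Suppose that $G>K'M$. The stranded players with $a_i<4H$ hold at most $32M$ in total, so those with $a_i\ge4H$ hold more than $8K^2M$. There are at least $K$ of the latter, because each holds at most $KM$. Each of them has $a_i-2H\ge a_i/2$. Thus
\[
F\ge\lambda^{4K^2M}g^K\ge n^{2K^2M}(80q)^{-K},
\]
and Markov's inequality completes the proof.
\end{proof}

\begin{proposition}\label{prop:trap}
There is $c_1>0$, depending only on $K$, such that from any basic state
\[
\Prob(\sigma\le T,\ \varphi_\sigma\ge M/2)\le e^{-c_1nM}.
\]
\end{proposition}

The bound on $G$ forces linearly many players to have positive aspiration in any calm regular state with large $\varphi$. Each success then changes the status of many of them, which produces the factor $n$ in the exponent.

\begin{proof}
Let $h$ be the binary entropy function with natural logarithms. Choose $\eta\in(0,\gamma/16]$ with $h(\eta)\le\gamma/16$. Take $g=41/40$ and $\Lambda=e^{\eta n/6400}$, and define
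\[
\Phi=\Lambda^{\varphi}\prod_{i\in P}w_i,\qquad P=\{i:a_i>0\}.
\]
Since $a(L)$ is the least total aspiration of $7n/8$ players, a success raises $\varphi$ by at most $2$, and a concession lowers it by at least $\gamma$. A player enters $P$ with weight $1$ and leaves it with weight $19/20$. We claim that $\E\Phi'\le\Phi$ in every regular state with $\varphi\ge M/4$.

If the state is not calm, Proposition~\ref{prop:busy} and \eqref{eq:weights} give
\[
\E\Phi'/\Phi\le\tfrac{20}{19}\Lambda^{-\gamma}+s\Lambda^2e^{n/16}\le1.
\]

If the state is calm, the next move is a success. By \eqref{eq:weights}, it suffices to prove
\begin{equation}\label{eq:goal}
\E_J(79/80)^{X_P}\le\Lambda^{-2}=e^{-\eta n/3200}.
\end{equation}
Here $a(N)\le G+KM\le M/(8\gamma)$, and so $a(L)\ge M/8$. The $n/8$ players outside $L$ have the largest aspirations. Hence each member of $L$ has aspiration at most $8a(N)/n\le M/(\gamma n)$, and at least $k=\lceil\gamma n/8\rceil$ members of $L$ lie in $P$. Let $Q$ be the last $n/8+k$ players in the order. Then $Q\subseteq P\cap U$, and $Q$ has no free member.

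If at least $\eta n/2$ members of $Q$ are banded, apply Proposition~\ref{prop:swap} to them with $y=1/80$. The left side of \eqref{eq:goal} is then at most $(1-1/1600)^{\eta n/2}$, as required.

Otherwise, $X_P\ge\eta n/2$ whenever $|J\cap Q|>\eta n$. We count the sets $J$ with $|J|\ge d$ and $|J\cap Q|\le\eta n$. There are at most $e^{h(\eta)n}\le e^{\gamma n/16}$ choices of $J\cap Q$. Such a set omits at least $n/8+\gamma n/16$ members of $Q$. It therefore omits at most $n/8-\gamma n/16$ members of $N\setminus Q\subseteq L$. For $1\le j\le n/8$ we have $\binom{7n/8}{j-1}\le\frac16\binom{7n/8}{j}$, so there are at most $\frac65\,6^{-\gamma n/16}D$ choices of these omitted members. By \eqref{eq:count},
\[
\E_J(79/80)^{X_P}\le2\,(e/6)^{\gamma n/16}+(79/80)^{\eta n/2}.
\]
This implies \eqref{eq:goal} for large $n$, and the claim follows.

Put $\Phi^*=\Lambda^{M/4+2}(41/40)^n$. Then $\Phi\le\Phi^*$ in a basic state, and $\Phi'\le\Phi^*$ whenever $\varphi<M/4$. Hence $\E\Phi'\le\Phi+\Phi^*$ in every regular state, and $\E\Phi_{\min(\sigma,T)}\le(T+1)\Phi^*$. On the other hand, $\varphi\ge M/2$ implies $\Phi\ge\Lambda^{M/2}(19/20)^n$. By Markov's inequality, the probability in the statement is at most
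\[
(2^{4M/n}+1)\,2^n\Lambda^{2-M/4}\le\Lambda^{-M/5}.
\]
Take $c_1=\eta/32000$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $c=c_1/(2K)$. By Propositions~\ref{prop:reset}--\ref{prop:trap}, an excursion from any basic state escapes with probability at most
\[
\alpha=2e^{-c_1nM}+e\,(80q)^Kn^{-2K^2M}.
\]

For (a), let $\pi$ be the largest probability, over basic starting states, of ever reaching a core solution. By Proposition~\ref{prop:locked}, reaching one requires the first excursion either to escape or to end in a basic state. Proposition~\ref{prop:lock} then gives
\[
\pi\le\alpha+\big(1-q^K(2n)^{-KM}\big)\pi .
\]
Since $q\ge2^{-cnM}$ and $K\ge2$,
\[
\pi\le\Big(2e^{-c_1nM/2}+e\,80^Kn^{-2K^2M}\Big)(2n)^{KM}\le n^{-M}.
\]
By Proposition~\ref{prop:term}, the algorithm stops in a terminal state, and exactly one coalition is formed there. If that coalition is $N$, nobody is stranded and the state is a core solution. Otherwise it is a team, and the welfare is $K_v/K$. This proves (a).

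For (b), no state is locked when $q=0$. Excursions therefore follow one another until one escapes, and a core solution cannot be reached earlier. Each excursion takes at least one iteration, so $\E\tau\ge1/\alpha=e^{c_1nM}/2\ge2^{cnM}$.
\end{proof}

\subsection{A Refresh Rule}

The welfare loss in Theorem~\ref{thm:lower} relies on the fact that a player never tests its own record. Refreshing possibly outdated information is a familiar remedy in networking, where it is known as soft state \cite{Cla}. Here it can be done with the aspirations that a proposer already receives.

\medskip
\noindent\textbf{Refresh rule.} Suppose that player $i$ proposes $J=C_i$, that $|J|\ge2$, and that $J$ is not blocking. If $a(J)=v(J)$, then $J$ is formed as in step 2, but $a_i$ is not raised. If $a(J)>v(J)$, then $i$ sets $C_i=\emptyset$ and becomes free.

\begin{proposition}
Under Assumption~\ref{asm} and for every $q<1$, the algorithm with the refresh rule is absorbed in a core solution with probability one.
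\end{proposition}

\begin{proof}
The rule preserves $0\le a_i\le K_v$, and $a(S)\le v(S)$ for formed $S$. It has no effect when the proposer is banded. A stranded player who proposes its record becomes banded or free, and nobody else becomes stranded if the resulting notices arrive. So, from any state, at most $n$ iterations remove all stranded players with positive probability. The steering sequence in the proof of Theorem~\ref{thm:upper}, with all notices delivered, then leads to a core solution without stranded players. The process never leaves such a core solution, and the state space is finite.
\end{proof}

The rule changes nothing when $q=0$, so Theorem~\ref{thm:lower}(b) still applies to it.

\section{AN ILLUSTRATIVE EXAMPLE}

The quorum game has many players, and most of its proposals concern sets of value zero. We now show that neither feature is needed for a tolerance that is exponentially small in $1/\delta$.

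\subsection{Setup}

We use the task allocation games of \cite{HS}. Tasks are passive: they make no proposals and have no aspirations. A set consisting of one task and agents able to perform it is worth the task's value minus the agents' distances to it, if this is positive. All other sets are worth zero. In each iteration a uniformly random agent proposes a uniformly random positive-valued set containing it.

Notices are sent and lost as in Section III. The implementation in \cite{HS} conveys dissolutions by broadcasting the formed coalitions. Our analysis does not cover agents who use later broadcasts to correct their records.

Fix an integer $V\ge2$. There are two agents and twenty tasks on a line. Every task has value $V+2$, and either agent can perform it. Agent 1 is at $-2$ and agent 2 is at $V$. Task $t_1$ is at $0$, task $t_2$ is at $2V$, and tasks $t_3,\dots,t_{20}$ are at $2V+1$. The positive values are
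\[
v(\{1,t_1\})=V,\qquad v(\{2,t_1\})=v(\{2,t_2\})=2,\qquad v(\{2,t_j\})=1\quad(j\ge3).
\]
Assigning $t_1$ to agent 1 and $t_2$ to agent 2, with payoffs $V$ and $2$, is a core solution that pays nothing to the tasks. The maximum welfare is $V+2$.

\subsection{Outcome Under Communication Drops}

\begin{proposition}
Let $1/\delta$ be an integer that is sufficiently large in terms of $V$, and let $1.01^{-1/\delta}\le q\le1/2$. With probability at least $1-1.01^{-1/\delta}$, the dynamics stop with total aspiration $V+2$ and welfare $2$.
\end{proposition}

\begin{proof}
Let $M=1/\delta$ and $\mu=1.05$. Agent 1 always proposes $t_1$, and it reaches aspiration $VM$ at its $VM$-th activation. From then on its aspiration is $VM-1$ or $VM$, and it is $VM$ whenever the agent is banded. Say that agent 1 is \emph{locked} if it is stranded with aspiration $VM$. This condition is permanent. Agent 2 then climbs to $2M$ undisturbed, which gives the stated outcome. If agent 1 is not locked, two of its activations with no success of agent 2 between them leave it holding $t_1$.

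We first show that agent 2 is slow to reach $2M$ before agent 1 is locked. Let $Y_k$ be its aspiration just before its $k$-th success. Put $R_k=\mu^{Y_k}$ if agent 1 is not locked at that moment, and $R_k=0$ otherwise. Stop the sequence when $Y_k=2M-1$. Condition on the history up to the $k$-th success, without revealing its task.

Suppose that $M+20\le Y_k<2M-1$. Consider the event that the task is $t_1$, that agent 1 is activated twice before agent 2 next proposes $t_1$ or $t_2$, and that the next notice to agent 2 is not lost. Its probability is at least $\frac12(\frac{10}{11})^2\frac12>\frac15$.

On this event, let $\xi$ count the proposals of agent 2 after the second activation of agent 1 and before its own next proposal of $t_1$ or $t_2$. Then $\Prob(\xi\ge j)=0.9^j$. Either agent 1 is locked, or it retakes $t_1$ and agent 2 becomes free. In the latter case agent 2 concedes at each of these $\xi$ proposals, unless it has already fallen below $M$. In both cases $R_{k+1}\le\mu^{1-\min(\xi,20)}R_k$. Outside the event, $R_{k+1}\le\mu R_k$. Now
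\[
\E\mu^{-\min(\xi,20)}\le0.7+(6/7)^{20}<0.75,\qquad \mu\Big(\frac45+\frac{0.75}5\Big)<1,
\]
so the conditional mean of $R_{k+1}$ is at most $R_k$.

If $Y_k<M+20$, then $R_{k+1}\le\mu^{M+20}$. Thus the stopped sequence has mean at most $k\mu^{M+20}$ at step $k$. By Markov's inequality, the probability that agent 2 reaches $2M$ within $t$ iterations, before agent 1 is locked, is at most $t\mu^{21-M}$.

Take $t=6\lceil\mu^{M/2}\rceil$. By Hoeffding's inequality, agent 1 is activated at least $VM$ times in the first $t/2$ iterations, except with probability $e^{-t/16}$. Split the next $t/2$ iterations into triples. While $a_2<2M$ and agent 1 is not locked, each triple locks it with probability at least $q/160$. Indeed, it suffices that agent 1 is activated twice, agent 2 then proposes $t_1$, and the notice is lost. Altogether, agent 1 fails to become locked with probability at most
\[
t\mu^{21-M}+e^{-t/16}+e^{-qt/960}.
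\]
Since $\mu^{1/2}>1.02$, this is at most $1.01^{-M}$ for large $M$.
\end{proof}

In this outcome the total aspiration equals the maximum welfare exactly. The coalitions that are actually formed realize only the fraction $2/(V+2)$ of it.

\section{CONCLUSION}

We studied the Coalition Proposal algorithm, started at the singleton values, when dissolution notices are lost independently and are not repeated. For large $n$ divisible by $16$ and sufficiently fine grids, the worst-case loss rate compatible with any fixed fraction of the maximum welfare is $2^{-\Theta(nK_v/\delta)}$. In the same range, the worst-case expected convergence time without losses is $2^{\Theta(nK_v/\delta)}$. Both lower bounds hold in symmetric superadditive games, so restricting to such games does not improve the order of the exponent given by the steering argument. A refresh rule restores convergence for every loss rate below one. These are worst-case results, and the tolerance of the algorithm on random instances, such as those simulated in \cite{HS}, remains open.

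\begin{thebibliography}{99}

\bibitem{HS} A. Hamed and J. S. Shamma, ``Distributed learning dynamics for coalitional games,'' arXiv:2309.06705, 2023.

\bibitem{AS} T. Arnold and U. Schwalbe, ``Dynamic coalition formation and the core,'' \emph{Journal of Economic Behavior and Organization}, vol. 49, 2002.

\bibitem{BLMA} D. Hamza and J. S. Shamma, ``BLMA: A blind matching algorithm with application to cognitive radio networks,'' \emph{IEEE Journal on Selected Areas in Communications}, vol. 35, 2017.

\bibitem{Nax} H. H. Nax, ``Uncoupled aspiration adaptation dynamics into the core,'' \emph{German Economic Review}, vol. 20, 2019.

\bibitem{HSB} A. Hamed and J. S. Shamma, ``Distributed learning dynamics converging to the core of $B$-matchings,'' arXiv:2409.07754, 2024.

\bibitem{Pra} B. S. R. Pradelski, ``Decentralized dynamics and fast convergence in the assignment game,'' in \emph{Proc. ACM Conference on Economics and Computation}, 2015.

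\bibitem{LP} J. D. Leshno and B. S. R. Pradelski, ``The importance of memory for price discovery in decentralized markets,'' \emph{Games and Economic Behavior}, vol. 125, pp. 62--78, 2021.

\bibitem{BBM} P. N. Brown, H. P. Borowski, and J. R. Marden, ``Are multiagent systems resilient to communication failures?'' arXiv:1710.08500, 2017.

\bibitem{Haj} B. Hajek, ``Hitting-time and occupation-time bounds implied by drift analysis with applications,'' \emph{Advances in Applied Probability}, vol. 14, 1982.

\bibitem{Cla} D. D. Clark, ``The design philosophy of the DARPA Internet protocols,'' in \emph{Proc. ACM SIGCOMM}, 1988.

\end{thebibliography}

\end{document}
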